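\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title[The overlap in the critical Hopfield model]{On the overlap in the critical Hopfield model:\\ a transition at $n^{3/4}$ patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hopfield model with $n$ neurons and $p$ binary or Gaussian random patterns is studied at inverse temperature one and zero field, for $p\to\infty$ and $p/n\to0$. In this whole range, and in probability over the patterns, any fixed number of overlaps multiplied by $(np)^{1/4}$ is asymptotically a symmetric mixture of two Gaussians with a random centre. Our main result is a sharp transition for the direction of this centre. It aligns with the top eigenvector of the empirical covariance matrix of the patterns if and only if $p=o(n^{3/4})$, and it becomes orthogonal to that eigenvector if and only if $p/n^{3/4}\to\infty$. For $p=o(n^{3/4})$ we deduce that the logarithm of the partition function has Tracy--Widom fluctuations of order $p^{1/3}$.
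\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Hopfield model}
The Hopfield model was proposed by Pastur and Figotin \cite{PF} as a solvable spin glass and by Hopfield \cite{Ho} as an associative memory. The state of its $n$ neurons is a vector $\sigma\in\{-1,1\}^n$. The disorder consists of $p$ patterns $\xi^1,\dots,\xi^p\in\R^n$ with independent entries. In the classical model these are uniform on $\{-1,1\}$, and we speak of \emph{binary} patterns. We also allow standard normal entries, and then speak of \emph{Gaussian} patterns. Let $X$ be the $n\times p$ matrix with columns $\xi^\mu$ and rows $\xi_i$. The \emph{overlap} is the vector $S_n/n\in\R^p$, where $S_n=X^t\sigma$. At inverse temperature $\beta$ and without external field the Gibbs measure is
\[
P_{n,\beta,\xi}(\sigma)=\frac{2^{-n}}{\mathcal Z_{n,\beta,\xi}}\exp\Bigl(\frac{\beta}{2n}|S_n|^2\Bigr).
\]

For $\beta\ne1$ and $p/n\to0$ the fluctuations of the overlap are well understood. Finitely many coordinates satisfy a central limit theorem on the scale $n^{-1/2}$, see Gentz \cite{Ge} and Bovier and Gayrard \cite{BG}. If $\beta>1$, one conditions on the retrieved pattern, and the centering depends on the disorder. Eichelsbacher and Martschink \cite{EM} added rates of convergence for slowly growing $p$ by Stein's method. These results need a nondegenerate Hessian and leave out the critical point $\beta=1$.

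At the critical point Gentz and L\"owe found a random non-Gaussian law for the overlap, first for fixed $p$ \cite{GL1} and then for $p$ below a small power of $n$ \cite{GL2}. The closest earlier work is that of Talagrand \cite{Ta}. He analysed the critical model for $p\to\infty$ and $p\le n/(\log n)^{11}$, and showed among other things that two independent configurations satisfy $(\sigma^1\cdot\sigma^2)^2\approx np$. This agrees with the phase diagram of Amit, Gutfreund and Sompolinsky \cite{AGS}. There the spin glass phase begins at temperature $1+\sqrt{p/n}$, so $\beta=1$ lies inside it. More recently, comparisons with spherical models have given the fluctuations of the free energy of the Sherrington--Kirkpatrick model and of perceptron models at the boundary of the high temperature phase \cite{DH,DGHL}.

Thus the critical system freezes without retrieving a pattern, and one wants to know in which direction it freezes. This is the critical counterpart of finding the centering in \cite{Ge,BG,EM}. The spherical spin glass freezes along the top eigenvector of its coupling matrix \cite{KTJ}, which suggests the top eigenvector of $X^tX$. We show that this answer is correct precisely when $p=o(n^{3/4})$.

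\subsection{Statement of the main results}
\emph{General assumption.} Throughout, $\beta=1$, the patterns are binary or Gaussian, and $p=p(n)$ satisfies
\[
p\to\infty,\qquad \alpha:=p/n\to0 .
\]
All statements also hold along subsequences of $n$.

Let $\pi_k:\R^p\to\R^k$ be the projection on the first $k$ coordinates, with $k$ fixed, and let $Z$ be a standard normal vector in $\R^k$. We write $E_\xi$ for the expectation under $P_{n,1,\xi}$. Two unit vectors in $\R^p$ will be compared:
\begin{itemize}
\item $v$, a top eigenvector of $X^tX$, the principal axis of the patterns;
\item $w$, a top eigenvector of $E_\xi[S_nS_n^t]$, the principal axis of the overlap.
\end{itemize}
Given the patterns, they are drawn independently and uniformly from the unit spheres of the two eigenspaces. In particular their signs are random. The first theorem shows that $w$ is the direction of freezing.

\begin{theorem}\label{T1}
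Let $W:=(np)^{1/4}\pi_k(S_n/n)$ and $b:=\sqrt p\,\pi_kw$. For every bounded Lipschitz function $\phi$ on $\R^k$,
\[
E_\xi\phi(W)-\tfrac12\E_Z\phi(Z+b)-\tfrac12\E_Z\phi(Z-b)\longrightarrow0
\]
in probability. The centre $b$ converges in law to $Z$.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{T2}~
\begin{enumerate}
\item[(a)] If $p/n^{3/4}\to0$, then $|v\cdot w|\to1$ in probability, and Theorem \ref{T1} holds with $b=\sqrt p\,\pi_kv$.
\item[(b)] If $p/n^{3/4}\to\infty$, then $v\cdot w\to0$ in probability, and $(\sqrt p\,\pi_kv,\sqrt p\,\pi_kw)$ converges in law to a pair of independent copies of $Z$.
\item[(c)] If $p/n^{3/4}$ stays bounded away from $0$ and $\infty$, then for every $\eps>0$
\[
\liminf\Pp(|v\cdot w|<\eps)>0\quad\text{and}\quad\liminf\Pp(|v\cdot w|>1-\eps)>0 .
\]
\end{enumerate}
\end{theorem}

By passing to subsequences we see that the conditions on $p$ in (a) and (b) are also necessary. Below the threshold the edge of the spectrum also governs the free energy, as Baik and Lee \cite{BL} proved for the spherical model at low temperature.

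\begin{theorem}\label{T3}
If $p/n^{3/4}\to0$, there are constants $c_n$ such that $2p^{-1/3}(\log\mathcal Z_{n,1,\xi}-c_n)$ converges in law to the Tracy--Widom distribution of the Gaussian orthogonal ensemble.
\end{theorem}

\begin{remark}
The picture of two opposite states behind Theorem \ref{T1} is due to Talagrand \cite{Ta}, and we claim no priority for that theorem in his range of $p$. Our proof covers every $p=o(n)$. Unlike those of \cite{EM}, our results hold in probability and come without rates. We do not identify a limit law for $v\cdot w$ in case (c).
\end{remark}

The exponent $3/4$ arises as follows. After a Hubbard--Stratonovich transformation the energy is a quadratic form plus a term that is nearly quartic. The quadratic form separates its leading eigendirections by an energy of order $p^{1/3}$. The second term is isotropic to leading order, with a random anisotropy of order $p/\sqrt n$. The two orders agree when $p=n^{3/4}$.

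We never compute a free energy to this precision. For Gaussian patterns we compare the model with itself. Below the threshold we rotate configurations towards $v$, which gains energy and does not change the law of the quartic term. Above the threshold we move one left singular vector of $X$ by a statistically undetectable amount, which penalises the direction $v$ by much more than $p^{1/3}$. (Chatterjee \cite{Ch2} used undetectable perturbations to bound fluctuations from below.) The results are then carried over to binary patterns by Lindeberg's method, whose use for spin glasses goes back to \cite{CH,Ch1}.

Section 2 presents the tools. Section 3 contains the analysis of Gaussian patterns and the comparison with binary ones. The theorems are proved in Section 4, and an estimate on eigenvalue gaps is proved in the Appendix.

\section{Concentration, random matrices and Lindeberg's method}

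The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is always large. We write w.h.p.\ for ``with probability tending to one''. A sequence of random numbers $q_n\in[0,1]$ is \emph{negligible} if $p^{-1/4}\log q_n\to-\infty$ in probability. A set is negligible under a random measure if its measure is negligible.

\begin{theorem}[\cite{Le}, \cite{BLM}, \cite{BrL}]\label{conc}~
\begin{enumerate}
\item[(a)] Let $U$ be uniform on $SO(N)$, or on the $N\times q$ matrices with orthonormal columns, $q<N$. If $f$ is $1$-Lipschitz for the Hilbert--Schmidt norm, then $\Pp(|f(U)-\E f(U)|>t)\le2e^{-cNt^2}$.
\item[(b)] If $f$ is smooth and convex, then $\Var f(X)\le C\,\E|\nabla f(X)|^2$ for both kinds of patterns.
\item[(c)] Let a probability measure on an open convex set have density $e^{-\mathcal V}$ with $\nabla^2\mathcal V>0$. Then
$\Var f\le\E\sup\{(\omega\cdot\nabla f)^2:\ \omega\cdot\nabla^2\mathcal V\,\omega\le1\}$ for smooth $f$.
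\end{enumerate}
\end{theorem}

Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of
\[
\Gamma:=(X^tX-n\,\Id)/\sqrt{np}.
\]

\begin{theorem}\label{rmt}~
\begin{enumerate}
\item[(a)] For both kinds of patterns, $\|\Gamma\|\le C$ w.h.p.\ and $\E\|\Gamma\|^2\le C$ \cite[Theorem 4.6.1]{Ve}.
\item[(b)] For Gaussian patterns the empirical law of the $\gamma_j$ converges in probability to the semicircle law on $[-2,2]$ \cite{BY}.
\item[(c)] For Gaussian patterns and fixed $L$, the vector $(p^{2/3}(\gamma_j-2-\sqrt\alpha))_{j\le L}$ converges in law. The coordinates of the limit are almost surely distinct, and the first has the Tracy--Widom law \cite[Theorem 1.4, Proposition 3.5]{RRV}.
\end{enumerate}
\end{theorem}

We need a version of (c) that is uniform in the index. It is proved in the Appendix.

\begin{lemma}\label{gaps}
Let the patterns be Gaussian. For every $\delta>0$ there is an $M\geq1$ such that, with probability at least $1-\delta$,
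\begin{equation}\label{gap}
M^{-1}(j/p)^{2/3}\le\gamma_1-\gamma_j\le M(j/p)^{2/3}\qquad\text{for all }2\le j\le p .
\end{equation}
\end{lemma}

Lindeberg's method will be used through two identities. The positivity in the first goes back to Eaton \cite{Ea}.

\begin{lemma}\label{peano}
Let $g$ be standard normal and let $\xi$ be a random sign. There is a symmetric subgaussian variable $\zeta$ such that, for smooth $\phi$ with polynomially bounded derivatives,
\[
\E\phi(g)-\E\phi(\xi)=\tfrac1{12}\E\phi^{(4)}(\zeta),\qquad
\E[\xi\phi'(\xi)-\phi''(\xi)]=-\tfrac14\int_{-1}^1(1-t^2)\phi^{(4)}(t)\,dt .
\]
\end{lemma}

\begin{proof}
Taylor's formula gives the first identity, where $\zeta$ has density $2\E(g-|t|)_+^3-2\E(\xi-|t|)_+^3$. This function is nonnegative by Jensen's inequality, because $u\mapsto(\sqrt u-|t|)_+^3$ is convex. It has integral one, as $\phi(t)=t^4$ shows. For the second identity integrate by parts twice.
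\end{proof}

\section{Auxiliary results}

\subsection{The Hubbard--Stratonovich transformation}
Put $\psi(t):=t^2/2-\log\cosh t$, so that $\psi''=\tanh^2$. The functions $\psi$ and $|\psi'|$ are even and convex, and $\psi(t)/t^2$ increases on $(0,\infty)$. Moreover
\[
0\le\psi(t)\le \tfrac{t^4}{12},\quad \psi(t)=\tfrac{t^4}{12}+O(t^6),\quad|\psi'(t)|\le\tfrac{|t|^3}3,\quad t\psi'(t)+\psi'(t)^2\le C\psi(t).
\]
For $x\in\R^p$ we always write $y=\alpha^{1/4}Xx$. Define
\begin{align*}
H_1(x)&:=\sum_i\log\cosh y_i-\tfrac12\sqrt{np}\,|x|^2=\tfrac p2\,x\cdot\Gamma x-\sum_i\psi(y_i),\\
H_0(x)&:=\sum_i\tfrac12y_i^2-\tfrac12\sqrt{np}\,|x|^2-\tfrac p4|x|^4=\tfrac p2\,x\cdot\Gamma x-\tfrac p4|x|^4 .
\end{align*}
Let $\sigma$ have law $P_{n,1,\xi}$ and let $N$ be an independent standard normal vector in $\R^p$. Completing the square shows that
\begin{equation}\label{HS}
x=\alpha^{-1/4}\bigl(S_n/n+N/\sqrt n\bigr)
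\end{equation}
has density proportional to $e^{H_1}$, and that $\mathcal Z_{n,1,\xi}=(\sqrt{np}/2\pi)^{p/2}\int e^{H_1}dx$.

The function $H_0$ defines a soft spherical model, which will serve to detect $v$. For $\iota\in\{0,1\}$ let $G_\iota$ be the probability measure on $B:=\{|x|\le\rho\}$ with density proportional to $e^{H_\iota}$. A sample from $G_\iota$ is called a \emph{replica of type} $\iota$. Replicas are always independent given $X$. The radius $\rho$ is fixed by the next lemma.

\begin{lemma}\label{ball}
There is a constant $\rho\ge2$ such that, in probability,
\[
\frac{\int_{B^c}|x|^2e^{H_1}dx}{\int_Be^{H_1}dx}\to0,\qquad \frac1p\int x\cdot\nabla H_1\,dG_1\to-1,
\]
and w.h.p.\ $\int\bigl(\sum_i\psi(y_i)\bigr)^2dG_1\le Cp^2$.
\end{lemma}

\begin{proof}
Let $\omega_p$ be the volume of the unit ball. The average of $\sum\psi(y_i)$ over that ball is at most $\alpha\sum|\xi_i|^4/(4p^2)$, which is at most $p$ w.h.p. Jensen's inequality and Theorem \ref{rmt}(a) give $\int_Be^{H_1}\ge\omega_pe^{-C_0p}$ w.h.p., where $C_0$ does not depend on $\rho$.

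For a unit vector $u$ the mean of $n^{-1}\sum_i\min(|\xi_i\cdot u|,1)^4$ is at least $c$, by the Paley--Zygmund inequality. By symmetrisation and contraction, the supremum over $u$ of the deviation from the mean has expectation $O(\sqrt\alpha)$. So w.h.p.\ $\sum\psi(y_i)\ge c\rho^4p$ on $\partial B$, with $c$ independent of $\rho$. Since $\psi(t)/t^2$ increases, $\sum\psi(y_i)\ge c\rho^2p|x|^2$ for all $|x|\ge\rho$. For large $\rho$ we get $H_1(x)\le-p|x|^2$ there, and the first claim follows.

The second claim follows from the divergence theorem, because
\[
0\le\int_B(p+x\cdot\nabla H_1)e^{H_1}=\rho\int_{\partial B}e^{H_1}\le p\,\omega_p\rho^pe^{-p\rho^2}.
\]
Finally $\int\exp(\sum\psi(y_i))\,dG_1\le e^{Cp}$ w.h.p., which gives the third claim.
\end{proof}

\subsection{Gaussian patterns}
In this subsection the patterns are Gaussian. Write $X=U\diag(s)V^t$ with $s_1>\dots>s_p$. The $n\times p$ frame $U$ is uniform and independent of $(s,V)$, and the first column of $V$ is $\pm v$. For type $1$ we use the coordinates $z=n^{-1/2}\diag(s)V^tx$, in which
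\[
H_1=p\bigl[\tfrac12z\cdot Dz-K^\circ(Uz)\bigr],\qquad K^\circ(\eta):=\frac1p\sum_{i=1}^n\psi\bigl((np)^{1/4}\eta_i\bigr).
\]
Here $D=\diag(d_j)$ with $d_j=\gamma_j/(1+\sqrt\alpha\gamma_j)$. For type $0$ we put $z=V^tx$ and $d_j=\gamma_j$. In both cases $z-V^tx\to0$ in probability, uniformly on $B$. Also $d_i-d_j=(1+o_\Pp(1))(\gamma_i-\gamma_j)$ and $d_j=\gamma_j+o_\Pp(1)$ uniformly in the indices. So Theorem \ref{rmt}(b) and Lemma \ref{gaps} hold for the $d_j$, and $d_1\to2$.

We replace $K^\circ$ by
\[
K(\eta):=\inf_{\eta'}\bigl[K^\circ(\eta')+C_K|\eta-\eta'|\bigr].
\]
This function is convex and $C_K$-Lipschitz. It equals $K^\circ$ wherever $|\nabla K^\circ|\le C_K$.

Write the first column of $U$ as $u=g/|g|$, with $g$ standard normal in $\R^n$. Fix $f\in C_c^\infty(\R)$ with
\begin{equation}\label{f}
\E g_1f(g_1)=0,\qquad\E g_1^3f(g_1)=-3,
\end{equation}
and put $h:=n^{-1/2}(f(g_i))_{i\le n}$. Let $B':=\{|z|\le2\rho\}$ and $z_\perp:=z-z_1e_1$.

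\begin{lemma}\label{K}
If the constant $C_K$ is large enough, then w.h.p.\ $K(Uz)=K^\circ(Uz)$ for all $z\in B'$. Moreover, in probability and uniformly in $z\in B'$ and $|t|\le1$,
\begin{equation}\label{Klim}
K(Uz+tz_1h)-\tfrac1{12}\E\bigl(z_1(g_1+tf(g_1))+|z_\perp|g_2\bigr)^4\longrightarrow0 .
\end{equation}
In particular $K(Uz)-|z|^4/4\to0$ uniformly on $B'$.
\end{lemma}

\begin{proof}
The function $|\nabla K^\circ|$ is convex and $\alpha^{-1/2}$-Lipschitz, and $|\nabla K^\circ(\eta)|^2\le n^2\sum\eta_i^6$. For $|z|=4\rho$, Theorem \ref{conc}(a) therefore gives $\Pp(|\nabla K^\circ(Uz)|>C+t)\le2e^{-cpt^2}$. The ball $B'$ lies in the convex hull of $5^p$ such points. This proves the first claim.

Given $g$, the other columns of $U$ form a uniform frame in $g^\perp$. The first term of \eqref{Klim} is Lipschitz in these columns and in $(z,t)$, uniformly in $n$. Theorem \ref{conc}(a) and a net of $e^{O(p)}$ points show that it is uniformly within $o_\Pp(1)$ of its conditional mean given $g$. That mean is a bounded Lipschitz function of the three numbers $z_1,|z_\perp|,t$. So it suffices to prove \eqref{Klim} when these are fixed.

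In that case $\sqrt n(Uz+tz_1h)$ has the form
\[
(z_1+o_\Pp(1))\,g+tz_1\sqrt n\,h+(|z_\perp|+o_\Pp(1))\,\tilde g
\]
with an independent standard normal vector $\tilde g$. Its empirical moments converge by the law of large numbers. The limit of the sixth moment is bounded, so $K=K^\circ$ at this point w.h.p.\ if $C_K$ is large. Now use $\psi(t)=t^4/12+O(t^6)$.
\end{proof}

For $A\subset B'$ put
\[
\Phi_U(A):=\log\int_A\exp\bigl(p[\tfrac12z\cdot Dz-K(Uz)]\bigr)dz,\qquad \nu_1(A):=e^{\Phi_U(A)-\Phi_U(B')}.
\]
Define $\nu_0$ in the same way, with $|z|^4/4$ in place of $K(Uz)$. Since $\Phi_U(A)$ is $Cp$-Lipschitz in $U$, we have for every fixed $T\in O(p)$
\begin{equation}\label{rot}
\Pp\bigl(|\Phi_{UT^{-1}}(A)-\Phi_U(A)|>t\bigm|s\bigr)\le4\exp(-cnt^2/p^2).
\end{equation}

For $0<\delta<1$ let $z^\delta$ be the projection of $z$ on the coordinates $j>\delta p$. Let $I(\delta)$ be the integral of $(2-t)^{-1}$ over the lowest fraction $1-\delta$ of the semicircle law. Then $I(\delta)\uparrow1$ as $\delta\downarrow0$.

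\begin{lemma}\label{macro}
Let $\nu$ be $\nu_0$ or $\nu_1$. For all $\eps,\delta$ there is a $c>0$ such that w.h.p.
\[
\nu\bigl(\bigl||z|^2-2\bigr|>\eps\bigr)+\nu\bigl(\bigl||z^\delta|^2-I(\delta)\bigr|>\eps\bigr)+\sup_{|a|\le1}\nu\bigl(|a\cdot z^\delta|>\eps\bigr)\le e^{-cp}.
\]
\end{lemma}

\begin{proof}
For small $\kappa>0$ let $\mathcal N$ be the centred Gaussian measure whose coordinates are independent with variances $1/(p(2+\kappa-d_j))$. By Lemma \ref{K}, the density $d\nu/d\mathcal N$ on $B'$ is w.h.p.\ proportional to $\exp(-\frac p4(|z|^2-2)^2+O(\kappa p))$. Under $\mathcal N$ the sum $|z_\perp|^2$ converges to a number at most $1$. Given $z_\perp$ with $|z_\perp|^2\le 3/2$, the coordinate $z_1$ brings $|z|^2$ into $[2,2+\kappa]$ with probability at least $e^{-C\kappa p}$. This bounds the normalisation from below, and so
\[
\nu(A)\le e^{C\kappa p}\int_Ae^{-p(|z|^2-2)^2/4}\,d\mathcal N,
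\]
with $C$ independent of $\kappa$. Under $\mathcal N$ the coordinates of $z^\delta$ have variances at most $C_\delta/p$, and $|z^\delta|^2$ has mean $I(\delta)+O_\delta(\kappa)+o_\Pp(1)$. So for each of the three events the integral is at most $e^{-c(\eps,\delta)p}$ for all small $\kappa$. Take $\kappa$ small enough.
\end{proof}

W.h.p.\ the image of $G_\iota$ under $x\mapsto z$ is $\nu_\iota$ conditioned on a set containing $\{|z|^2\le3\}$. By Lemma \ref{macro} this image is at most $2\nu_\iota$. We use this below without comment.

Lemma \ref{macro} says that half of $|z|^2$ sits near the edge of the spectrum. The next proposition locates this half.

\begin{prop}\label{cond}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] The set $\{|z_1^2-1|>\eps\}$ is negligible under $\nu_0$. If $p=o(n^{3/4})$, it is negligible under $\nu_1$.
\item[(b)] If $p=O(n^{3/4})$, there is a fixed $L$ such that $\nu_1(\sum_{j\le L}z_j^2\ge1-\eps)\ge\frac12$ with probability at least $\frac34$.
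\end{enumerate}
\end{prop}

\begin{proof}
We condition on $s$ and assume that the $d_j$ satisfy \eqref{gap}. For $m=1,2,4,\dots$ with $m<p$, let $z_J$ be the projection of $z$ on the coordinates in $J=J_m:=(m,2m]\cap[1,p]$.

Let $\mathcal T_m$ consist of the rotations of a plane spanned by $e_1$ and $a$. Here $a$ runs through a $1/(4M)$-net of the unit sphere of $\R^J$, and the angle runs through the multiples of $(\eps m^{-1/12})^{1/2}/(8M\rho)$ in $[0,2\pi]$. We can arrange that $|\mathcal T_m|\le e^{C_1m}$ with $C_1=C_1(M,\eps)$. Put
\[
t_m:=\eps m^{-1/12}+16MC_1(m/p)^{1/3},\qquad\Delta_m:=\frac{p^{1/3}m^{2/3}t_m}{4M}.
\]
Then $\Delta_m\ge4C_1m$ and $\Delta_m\ge\eps p^{1/3}m^{7/12}/(4M)$.

Let $z\in B'$ with $|z_J|^2>t_m$. Choose $a$ closest to $z_J/|z_J|$, and then the angle that makes $|a\cdot Tz|$ smallest. This gives $T\in\mathcal T_m$ with $|(Tz)_J|\le|z_J|/(2M)$. By \eqref{gap},
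\[
\frac p2\,(Tz\cdot DTz-z\cdot Dz)=\frac p2\sum_{j\in J}(d_1-d_j)\bigl(z_j^2-(Tz)_j^2\bigr)
\ge\frac p2\Bigl(\frac mp\Bigr)^{2/3}\Bigl(\frac1M-\frac{2M}{4M^2}\Bigr)|z_J|^2\ge\Delta_m .
\]
Let $A_T$ be the set of $z\in B'$ for which the left side is at least $\Delta_m$. The substitution $z'=Tz$ gives
\[
\Phi_U(A_T)\le\Phi_{UT^{-1}}(B')-\Delta_m .
\]
By \eqref{rot}, we have $\nu_1(A_T)\le e^{-\Delta_m/2}$ for all $T\in\mathcal T_m$, except with probability at most
\begin{equation}\label{fail}
4\exp\bigl(C_1m-c\,np^{-4/3}m^{7/6}\bigr),\qquad c=c(M,\eps).
\end{equation}
Outside this exceptional event, $\nu_1(|z_J|^2>t_m)\le e^{C_1m-\Delta_m/2}\le e^{-\Delta_m/4}$.

If $p=o(n^{3/4})$, the sum of \eqref{fail} over all $m$ tends to zero, and we take $L=1$. For $\nu_0$ there is no exceptional event, because $|Tz|=|z|$, and again we take $L=1$. If $p=O(n^{3/4})$, we take for $L$ a power of two so large that the sum over $m\ge L$ is below $1/10$. In each case, outside the exceptional events and outside a set of measure $e^{-cp^{1/3}}$,
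\[
\sum_{L<j\le\delta p}z_j^2\le\sum_{m<\delta p}t_m\le C\eps+C(M,\eps)\,\delta^{1/3},
\]
where the first $C$ is absolute. Choose $\delta$ small and apply Lemma \ref{macro}. We obtain $|\sum_{j\le L}z_j^2-1|\le C\eps$ outside a set of measure $2e^{-cp^{1/3}}$. Since $\eps$ is arbitrary and \eqref{gap} has probability close to one for large $M$, both claims follow.
\end{proof}

We turn to the converse. A small change of the frame can imitate a quartic field in the direction $v$.

\begin{lemma}\label{shift}
For each $\theta\in\R$ there is a random frame $U'$, with $(U,U')$ independent of $s$, such that
\begin{equation}\label{sh1}
\sup_{z\in B'}\bigl|pK(U'z)-pK(Uz)+\theta p^{1/3}z_1^4\bigr|=o_\Pp(p^{1/3}),
\end{equation}
and for every measurable set $\mathcal A$
\begin{equation}\label{sh2}
\Pp((s,U)\in\mathcal A)\ge\exp(-C\theta^2np^{-4/3})\;\Pp((s,U')\in\mathcal A)^2 .
\end{equation}
\end{lemma}

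\begin{proof}
Let $\tau:=\theta p^{-2/3}$, $g_i':=g_i+\tau f(g_i)$ and $u':=g'/|g'|$. Let $O$ be the rotation of the plane spanned by $u$ and $u'$ that maps $u$ to $u'$, and put $U':=OU$.

The density of $g_1'$ relative to that of $g_1$ is $1+O(\tau)$ uniformly, so its second moment is at most $1+C\tau^2$. The relative density of $g'$ thus has second moment at most $e^{Cn\tau^2}$. Given $g'$, the frame $U'$ is uniform among the frames with first column $g'/|g'|$. So $U'$ arises from $g'$ by the same Markov kernel as $U$ from $g$. The Cauchy--Schwarz inequality gives \eqref{sh2}.

The first condition in \eqref{f} gives $u'-u=\tau h+o_\Pp(p^{-2/3})$. Let $e$ be a unit vector in the plane of rotation orthogonal to $u$. It depends only on $g$, so $\E|U^te|^2=(p-1)/(n-1)\to0$. Since $|(O-\Id)Uz_\perp|\le|u'-u|\,|U^te|\,|z|$, we obtain
\[
\sup_{z\in B'}|U'z-Uz-\tau z_1h|=o_\Pp(p^{-2/3}).
\]
As $K$ is Lipschitz, it remains to study the convex function $k_z(t):=K(Uz+tz_1h)$. For fixed $t_0\in(0,1)$ and $\theta\neq0$, the quotient $(k_z(\tau)-k_z(0))/\tau$ lies between the corresponding quotients at $-t_0$ and $t_0$. Apply \eqref{Klim} and let $t_0\to0$. The quotient is then uniformly within $o_\Pp(1)$ of the derivative at $t=0$ of the polynomial in \eqref{Klim}. By \eqref{f} this derivative is
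\[
\tfrac13z_1^4\,\E g_1^3f(g_1)+z_1^2|z_\perp|^2\,\E g_1f(g_1)=-z_1^4 .\qedhere
\]
\end{proof}

\begin{prop}\label{decond}
Let $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a $C$ such that $\Pp\bigl(\nu_1(|z_1|>\eps)\le e^{-p^{1/3}}\bigr)\ge(1-\delta)\exp(-Cnp^{-4/3})$.
\item[(b)] If $p=O(n^{3/4})$, there is a $C$ such that $\Pp\bigl(\nu_1(z_1^2<1-\eps)\le e^{-p^{1/3}}\bigr)\ge\frac15\exp(-Cnp^{-4/3})$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\nu_1'$ be the measure $\nu_1$ built from $U'$. By \eqref{sh1}, $d\nu_1'/d\nu_1$ is proportional to $\exp(\theta p^{1/3}z_1^4+o_\Pp(p^{1/3}))$, uniformly on $B'$.

(a) Let $\bar\nu$ be obtained from $\nu_1$ by replacing $d_2,\dots,d_L$ by $d_1$. Under $\E\bar\nu$ the first $L$ coordinates are exchangeable, so $\E\int z_1^2d\bar\nu\le4\rho^2/L$. Fix $L$ so large that $\bar\nu(|z_1|\le\eps/2)\ge\frac12$ with probability at least $1-\delta/8$. Since $d_1-d_L=O_\Pp(p^{-2/3})$, there is an $M$ such that $\nu_1(|z_1|\le\eps/2)\ge e^{-Mp^{1/3}}$ with probability at least $1-\delta/4$. On this event, and for $\theta<0$,
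\[
\nu_1'(|z_1|>\eps)\le\exp\bigl(p^{1/3}(M+\tfrac{15}{16}\theta\eps^4+o_\Pp(1))\bigr).
\]
Choose $\theta$ with $\frac{15}{16}\theta\eps^4=-M-2$ and apply \eqref{sh2}.

(b) Let $A:=\{z\in B':z_1^2\ge1-\eps/2\}$, and take $L$ from Proposition \ref{cond}(b) with $\eps/4$. The set $\{\sum_{j\le L}z_j^2\ge1-\eps/4\}$ is covered by a fixed number of sets $T^{-1}A$, with $T\in O(L)$ acting on the first $L$ coordinates. By $d_1-d_L=O_\Pp(p^{-2/3})$ and \eqref{rot},
\[
\Phi_U(T^{-1}A)=\Phi_{UT^{-1}}(A)+O_\Pp(p^{1/3})=\Phi_U(A)+O_\Pp(p^{1/3}),
\]
because $p/\sqrt n=O(p^{1/3})$. So for some $M$ we have $\nu_1(A)\ge e^{-Mp^{1/3}}$ with probability at least $\frac12$. Conclude as in (a), now with $\theta=(M+2)/((1-\eps/2)^2-(1-\eps)^2)$.
\end{proof}

\subsection{From Gaussian to binary patterns}
Superscripts $\mathrm b$ and $\mathrm g$ indicate the kind of patterns. Fix $r$ and types $\iota_1,\dots,\iota_r$, and let $G:=G_{\iota_1}\otimes\dots\otimes G_{\iota_r}$. For a deterministic Borel set $A\subset B^r$ of positive volume put
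\[
F(A):=\log\int_A\exp\Bigl(\sum_lH_{\iota_l}(x^l)\Bigr)dx^1\cdots dx^r .
\]
We write $\partial_{i\mu}$ for the derivative with respect to $\xi_i^\mu$.

\begin{lemma}\label{lind}
Suppose that $\sum_l\|x^l\|_4^4\le\eta$ on $A$ and on $A'$.
\begin{enumerate}
\item[(a)] For both kinds of patterns, $\Var F(A)\le Cp$.
\item[(b)] Let $Y$ be $F(A)$ or $F(A)-F(A')$, let $\lambda\ge1$, and let $\chi$ have derivatives of orders one to four bounded by $C_\chi$. Then $|\E^{\mathrm b}\chi(Y/\lambda)-\E^{\mathrm g}\chi(Y/\lambda)|\le CC_\chi\,p\eta/\lambda$.
\item[(c)] For a single replica of type $0$, $\E^{\mathrm b}F(A)\le\E^{\mathrm g}F(A)+C\sqrt\alpha\,p\eta$.
\item[(d)] For both kinds of patterns, $\bigl|\sum_{i,\mu}\E[\xi_i^\mu\partial_{i\mu}F(A)-\partial_{i\mu}^2F(A)]\bigr|\le Cp\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F(A)$ is convex in $X$, with gradient of norm at most $r\rho^2\sqrt\alpha\|X\|$. Since $\E\|X\|^2\le Cn$, Theorem \ref{conc}(b) gives (a).

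Now freeze all rows except the $i$th. Then $F(A)=\text{const}+\log\langle e^\Psi\rangle'$. Here $\langle\cdot\rangle'$ is a probability measure on $A$ that does not depend on $\xi_i$, and $\Psi$ is the sum over $l$ of $\log\cosh y_i^l$ or $(y_i^l)^2/2$, according to the type. Put $\bar y:=\max_l|y_i^l|$ and $q_\mu:=\alpha^{1/4}\max_l|x_\mu^l|$. Then $0\le\Psi\le r\bar y^2/2$, and $|\partial_{i\mu}^j\Psi|\le Cq_\mu^j(1+\bar y)$ for $1\le j\le4$. Let $\langle\cdot\rangle$ be the measure $\langle\cdot\rangle'$ tilted by $e^\Psi$. H\"older's inequality and $\langle e^\Psi\rangle'\ge1$ give
\[
|\partial_{i\mu}^jF(A)|^{4/j}\le C\langle q_\mu^4(1+\bar y)^4\rangle\le C\langle q_\mu^4(1+\bar y)^4e^{r\bar y^2/2}\rangle' ,\qquad 1\le j\le4 .
\]
Suppose that the entries of $\xi_i$ are independent, symmetric and uniformly subgaussian. Then each $y_i^l$ is subgaussian with variance parameter $C\sqrt\alpha\to0$. So the right side has expectation at most $C\langle q_\mu^4\rangle'$. Moreover $\sum_\mu\langle q_\mu^4\rangle'\le\alpha\eta$.

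Replace the entries of row $i$ one at a time, using Lemma \ref{peano}. The measure $\langle\cdot\rangle'$ does not change meanwhile, so the total error is at most $CC_\chi\alpha\eta/\lambda$. Summing over the $n$ rows proves (b). The second identity of Lemma \ref{peano} gives (d) for binary patterns in the same way. For Gaussian patterns the sum in (d) vanishes.

In case (c) put $a_1:=\partial_{i\mu}\Psi=\pm q_\mu y_i$ and $a_2:=\partial_{i\mu}^2\Psi=q_\mu^2$. Higher derivatives vanish. In terms of cumulants under $\langle\cdot\rangle$,
\[
\partial_{i\mu}^4F(A)=\kappa_4(a_1)+6\kappa_3(a_1,a_1,a_2)+3\kappa_2(a_2)\ge-C\bigl(\alpha^{-1/2}\langle a_1^4\rangle+\alpha^{1/2}\langle a_2^2\rangle\bigr),
\]
since $\kappa_2\ge0$. As above, $\E\langle a_1^4\rangle\le C\alpha\langle q_\mu^4\rangle'$ and $\E\langle a_2^2\rangle\le C\langle q_\mu^4\rangle'$. The first identity of Lemma \ref{peano} gives (c).
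\end{proof}

The comparison is useful only where $\eta$ is small. The comparison itself shows that this is the typical case. Put $B_*:=\{x\in B:\|x\|_4^4\le p^{-5/6}\}$.

\begin{lemma}\label{deloc}
For both types and both kinds of patterns, $G_\iota(B_*)\to1$ in probability.
\end{lemma}

\begin{proof}
The measure $\E^{\mathrm g}G_\iota$ is rotation invariant. On a sphere of radius at most $\rho$, the norm $\|x\|_4$ is $1$-Lipschitz with mean $O(p^{-1/4})$. Theorem \ref{conc}(a) gives
\begin{equation}\label{l4}
\E^{\mathrm g}G_\iota(\|x\|_4^4>\eta)\le e^{-cp\sqrt\eta},\qquad\eta\ge p^{-5/6}.
\end{equation}
This settles the Gaussian case. In that case $F(B)-F(B_*)$ has median at most $1$ and variance at most $Cp$, so its mean is at most $C\sqrt p$. By Lemma \ref{lind}(b),
\[
\E^{\mathrm b}F(B)\ge\E^{\mathrm b}F(B_*)\ge\E^{\mathrm g}F(B)-C\sqrt p .
\]

Let $A_\eta:=\{x\in B:\eta<\|x\|_4^4\le2\eta\}$ for $\eta=2^jp^{-5/6}<\rho^4$, $j\ge0$. By \eqref{l4} and Jensen's inequality, $\E^{\mathrm g}F(A_\eta)\le\E^{\mathrm g}F(B)-cp\sqrt\eta$. Passing to binary patterns increases the left side by at most $Cp\eta$ for type $1$, and by at most $C\sqrt\alpha\,p\eta$ for type $0$. Since $p\sqrt\eta\ge p^{7/12}$, we get
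\[
\E^{\mathrm b}[F(A_\eta)-F(B)]\le-\tfrac c2p\sqrt\eta .
\]
This holds for all $\eta$ in type $0$, and for $\eta$ below a constant $\eta_0$ in type $1$. By Chebyshev's inequality, $G_\iota(A_\eta)\le e^{-cp\sqrt\eta/4}$ except with probability $C/(p\eta)$. Both bounds sum to $o(1)$ over $j$.

Since $\|x\|_4^4\le\rho^2\|x\|_\infty^2$, it remains to show that $G_1(\|x\|_\infty>\delta)\to0$ for binary patterns and each $\delta>0$. Write $x=(t,x')$, $a=\alpha^{1/4}t$ and $y'=\alpha^{1/4}X(0,x')$. Put $\mathcal Z':=\int_{|x'|\le\rho}e^{H_1(0,x')}dx'$, which does not depend on $\xi^1$. The mean of $\exp(H_1(t,x')-H_1(0,x'))$ over $\xi^1$ is exactly $e^{-n\psi(a)}$. Hence
\[
\E\Bigl[\frac1{\mathcal Z'}\int_{B\cap\{|t|>\delta\}}e^{H_1}\Bigr]\le2\rho\,e^{-c\delta^4p}.
\]
On the other hand, if $\|X\|^2\le2n$, $|x'|\le\rho$ and $|t|\le p^{-1/2}$, then $\psi''(y)\le y^2$ gives
\[
\tfrac12\bigl(H_1(t,x')+H_1(-t,x')\bigr)-H_1(0,x')\ge-a^2\sum_i(y_i'^2+a^2)\ge-C .
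\]
So $\int_{\R^p}e^{H_1}\ge cp^{-1/2}\mathcal Z'$ whenever $\|X\|^2\le2n$. Lemma \ref{ball} and a union bound over the $p$ coordinates finish the proof.
\end{proof}

\begin{prop}\label{transfer}
For deterministic Borel sets $A=A_n\subset B^r$ and every $\eps>0$,
\[
\Pp^{\mathrm b}\bigl(G(A)\le\eps\bigr)\ge\Pp^{\mathrm g}\bigl(G(A)\le e^{-p^{1/4}}\bigr)-o(1).
\]
In particular, if $A$ is negligible for Gaussian patterns, then $G(A)\to0$ in probability for binary patterns.
\end{prop}

\begin{proof}
By Lemma \ref{deloc} we may assume that $A\cap B_*^r$ has positive volume. Apply Lemma \ref{lind}(b) to $Y=F(A\cap B_*^r)-F(B_*^r)$, with $\lambda=p^{1/4}$ and a smooth $\chi$ between the indicators of $(-\infty,-\frac12]$ and $(-\infty,-\frac14]$. The error is $O(p^{1/6-1/4})$. Lemma \ref{deloc} removes the restriction to $B_*^r$ on both sides.
\end{proof}

\section{Proofs of the Theorems}

From now on, the law of replicas means their law averaged over the patterns. Let $Q=(x^l\cdot x^{l'})_{l,l'\le r}$ be their Gram matrix and let $\Sigma_\iota:=\int xx^t\,dG_\iota$.

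For Gaussian patterns and every $\eps>0$,
\begin{equation}\label{probe}
\sup_{x\in B}G_0\bigl(\tilde x:\ \bigl||x\cdot\tilde x|-|x\cdot v|\bigr|>\eps\bigr)\quad\text{is negligible.}
\end{equation}
Indeed, let $z=V^t\tilde x$ and take $\delta$ small. By Proposition \ref{cond}(a) and Lemma \ref{macro}, outside a negligible set $|z_1|$ is close to $1$ and $\sum_{1<j\le\delta p}z_j^2$ is small. The third bound in Lemma \ref{macro} controls the contribution of $z^\delta$.

\begin{lemma}\label{gram}
For $r$ replicas of one type, every limit in law of $Q$ has the form $\Id+\epsilon\epsilon^t$ with a random $\epsilon\in\{-1,1\}^r$. Moreover $\Sigma_1-ww^t\to0$ and $\Sigma_0-vv^t\to0$ in probability, in the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
For Gaussian patterns, Lemma \ref{macro} shows that the parts $z^\delta$ of the replicas are nearly orthonormal when $\delta$ is small. Hence the set where $\max_l|Q_{ll}-2|>\eps$ or $\lambda_{\min}(Q)<1-\eps$ is negligible. By Proposition \ref{transfer}, for both kinds of patterns every limit of $Q-\Id$ is nonnegative definite with unit diagonal. The first claim therefore follows once we show
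\begin{equation}\label{q12}
\liminf\E Q_{12}^2\ge1 .
\end{equation}
Indeed, all entries of the limit of $Q-\Id$ are then $\pm1$, and such a Gram matrix has rank one.

For type $0$, \eqref{q12} follows from \eqref{probe} and Propositions \ref{cond}(a) and \ref{transfer}. For type $1$ let $\langle\cdot\rangle_*$ denote the average over replicas conditioned to lie in $B_*$. Put
\[
R(x):=\frac1p\,x\cdot\nabla H_1(x)=\frac1p\Bigl(\sum_iy_i\tanh y_i-\sqrt{np}\,|x|^2\Bigr)=x\cdot\Gamma x-\frac1p\sum_iy_i\psi'(y_i).
\]
We have $\partial_{i\mu}F(B_*)=\alpha^{1/4}\langle x_\mu\tanh y_i\rangle_*$ and $\partial_{i\mu}^2F(B_*)=\sqrt\alpha\,(\langle x_\mu^2\rangle_*-\langle x_\mu\tanh y_i\rangle_*^2)$. So Lemma \ref{lind}(d) reads
\begin{equation}\label{ibp}
-\E\langle R\rangle_*=\E\langle Q_{12}\,\hat Q_{12}\rangle_*+o(1),\qquad\hat Q_{12}:=\frac1{\sqrt{np}}\sum_i\tanh y_i^1\tanh y_i^2 .
\end{equation}
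By Lemma \ref{ball}, $\int R\,dG_1\to-1$ and $\int R^2dG_1\le C$ w.h.p. With Lemma \ref{deloc} this gives $\langle R\rangle_*\to-1$ in probability. As $R\le\rho^2\|\Gamma\|$, we obtain $\liminf(-\E\langle R\rangle_*)\ge1$.

Next, $y^1\cdot y^2/\sqrt{np}=Q_{12}+O(\sqrt\alpha\|\Gamma\|)$, and by Lemma \ref{ball}
\[
\sum_i(y_i-\tanh y_i)^2\le C\sum_i\psi(y_i)=O_\Pp(p)=o_\Pp(\sqrt{np}).
\]
Thus $\hat Q_{12}-Q_{12}\to0$ in probability. Also $|\hat Q_{12}|\le\rho^2(1+\|\Gamma\|)$ is uniformly integrable. So \eqref{ibp} proves \eqref{q12}.

The traces $\tr\Sigma_\iota^2$ and $\tr\Sigma_\iota^3$ are the Gibbs averages of $Q_{12}^2$ and $Q_{12}Q_{23}Q_{31}$, so both tend to $1$. Hence the largest eigenvalue of $\Sigma_\iota$ tends to $1$, and the sum of the squares of the others tends to $0$. By \eqref{HS} and Lemma \ref{ball}, $\Sigma_1$ is within $o_\Pp(1)$ of $\alpha^{-1/2}(n^{-2}E_\xi[S_nS_n^t]+n^{-1}\Id)$ in the Hilbert--Schmidt norm. The latter matrix has top eigenvector $w$, so $\Sigma_1-ww^t\to0$.

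By reflection symmetry, $\Sigma_0$ is diagonal in any eigenbasis of $\Gamma$. Interchanging two coordinates in the integral shows that its diagonal entries are ordered like the $\gamma_j$. So $v$ is a top eigenvector of $\Sigma_0$, and $\Sigma_0-vv^t\to0$.
\end{proof}

\begin{lemma}\label{coord}
Take $r$ replicas of arbitrary types and put $Y^l:=\sqrt p\,\pi_kx^l$. Along any subsequence on which $Q$ converges in law, so does $(Q,Y^1,\dots,Y^r)$. In the limit and given $Q$, the vectors $(Y_\mu^l)_{l\le r}$, $\mu\le k$, are independent with law $N(0,Q)$.
\end{lemma}

\begin{proof}
Let $\phi$ be a bounded Lipschitz function on $\R^r$. Consider the set of replicas with
\[
\Bigl|\frac1p\sum_{\mu\le p}\phi\bigl(\sqrt p\,x_\mu^1,\dots,\sqrt p\,x_\mu^r\bigr)-\int\phi\,dN(0,Q)\Bigr|>\eps .
\]
For Gaussian patterns the law of the replicas is invariant under a common rotation. The average over $\mu$ is a $C$-Lipschitz function of that rotation, and its mean differs from the integral by $o(1)$, uniformly on $B^r$. By Theorem \ref{conc}(a) the set has probability at most $e^{-cp}$, so it is negligible. By Proposition \ref{transfer} its probability tends to zero for binary patterns too.

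Given $Q$, the indices $\mu$ are exchangeable. So the conditional mean of a product of $k$ test functions, evaluated at $\mu=1,\dots,k$, differs by $O(1/p)$ from that of the product of their averages over all $\mu$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $r$ replicas of type $1$. Put $\epsilon_l:=\sgn Q_{1l}$, $\bar x:=r^{-1}\sum_l\epsilon_lx^l$ and $\bar Y:=\sqrt p\,\pi_k\bar x$. By Lemmas \ref{gram} and \ref{coord},
\begin{equation}\label{lim}
(\epsilon_lY^l)_{l\le r}\Longrightarrow(Z_0+Z_l)_{l\le r},
\end{equation}
where $Z_0,\dots,Z_r$ are independent copies of $Z$. Lemma \ref{gram} gives $|\bar x|^2\to1+1/r$. Applied with one more replica, it gives $\bar x\cdot\Sigma_1\bar x\to1$, and hence $|\bar x\cdot w|\to1$. With $\varsigma:=\sgn(\bar x\cdot w)$ we get $|\bar x-\varsigma w|^2\to1/r$. The coordinates of $\bar x-\varsigma w$ are exchangeable, so
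\begin{equation}\label{centre}
\E|\bar Y-\varsigma b|^2=k\,\E|\bar x-\varsigma w|^2\to k/r .
\end{equation}
Let $r\to\infty$ after $n\to\infty$. Since the sign of $w$ is random, \eqref{lim} and \eqref{centre} show that $b\Rightarrow Z$.

Both laws in the theorem are symmetric, so we may assume that $\phi$ is even. Then $\phi_*(a):=\E\phi(Z+a)$ is even and Lipschitz. By \eqref{HS}, $\sqrt p\,\pi_kx=W+\alpha^{1/4}\pi_kN$. So Lemma \ref{ball} gives $E_\xi\phi(W)=\int\phi(\sqrt p\,\pi_kx)\,dG_1+o_\Pp(1)$. We now make three replacements, each with an $L^1$ error of $O(r^{-1/2})+o(1)$:
\begin{itemize}
\item the integral by $r^{-1}\sum_l\phi(\epsilon_lY^l)$, since the replicas are independent given $X$;
\item this average by $\phi_*(\bar Y)$, by \eqref{lim};
\item $\phi_*(\bar Y)$ by $\phi_*(b)$, by \eqref{centre}.
\end{itemize}
As $r$ is arbitrary, $E_\xi\phi(W)-\phi_*(b)\to0$ in probability.
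\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $G=G_1\otimes G_0$. By Lemma \ref{gram},
\begin{equation}\label{vw}
(v\cdot w)^2=\tr(\Sigma_0\Sigma_1)+o_\Pp(1)=\int(x\cdot\tilde x)^2\,dG(x,\tilde x)+o_\Pp(1).
\end{equation}
Consider the deterministic sets
\[
A^-_\eps:=\{|x\cdot\tilde x|<1-\eps\},\qquad A^+_\eps:=\{|x\cdot\tilde x|>\eps\}.
\]
For Gaussian patterns, \eqref{probe} allows us to replace $|x\cdot\tilde x|$ by $|x\cdot v|=|z_1|+o_\Pp(1)$, where $z$ belongs to $x$. This costs a negligible set and a smaller $\eps$. Hence the probability $\Pp^{\mathrm g}(G(A)\le e^{-p^{1/4}})$
\begin{itemize}
\item tends to one for $A=A_\eps^-$ in case (a), by Proposition \ref{cond}(a);
\item tends to one for $A=A_\eps^+$ in case (b), by Proposition \ref{decond}(a);
\item is bounded away from zero for both sets in case (c), by Proposition \ref{decond}.
\end{itemize}
By Proposition \ref{transfer}, the same holds for $\Pp(G(A)\le\eps)$ with either kind of patterns. If $G(A_\eps^-)\le\eps$, the integral in \eqref{vw} is at least $(1-\eps)^3$. If $G(A_\eps^+)\le\eps$, it is at most $\eps^2+\rho^4\eps$. This proves all claims about $v\cdot w$.

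In case (a) let $\varsigma=\sgn(v\cdot w)$. Exchangeability gives $\E|\sqrt p\,\pi_k(w-\varsigma v)|^2=k\,\E|w-\varsigma v|^2\to0$. So $v$ may replace $w$ in Theorem \ref{T1}.

In case (b) take $r$ replicas of each type. By \eqref{vw}, scalar products between different types tend to zero. By Lemma \ref{coord} the two averages $\bar Y$, one for each type, are asymptotically independent. The proofs of \eqref{lim} and \eqref{centre} apply to type $0$ with $v$ in place of $w$. Letting $r\to\infty$ gives the joint limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemmas \ref{ball} and \ref{deloc}, $\log\mathcal Z_{n,1,\xi}=\frac p2\log(\sqrt{np}/2\pi)+F(B_*)+o_\Pp(1)$ for both kinds of patterns. Lemma \ref{lind}(b) with $\lambda=p^{1/3}$ therefore reduces the theorem to Gaussian patterns. For these, Lemmas \ref{K} and \ref{macro} give
\[
\log\mathcal Z_{n,1,\xi}=\text{const}-\sum_j\log s_j+\Phi_U(B')+o_\Pp(1).
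\]
The product $\prod s_j^2$ has the law of a product of independent $\chi^2$ variables with $n,\dots,n-p+1$ degrees of freedom. So the sum has variance $O(\alpha)$. By Theorem \ref{conc}(a), $\Phi_U(B')$ differs from $\bar\Phi:=\E[\Phi_U(B')\mid s]$ by $O_\Pp(p/\sqrt n)=o_\Pp(p^{1/3})$. By Theorem \ref{rmt}(c), $p^{2/3}d_1$ has a Tracy--Widom limit after centering. It remains to show that
\[
\Xi(s):=\bar\Phi-\tfrac p2d_1
\]
is within $o_\Pp(p^{1/3})$ of its median.

As a function of $(d_1,\dots,d_p)$, $\bar\Phi$ is convex and symmetric. Its partial derivatives are $\frac p2m_j$, where $m_j:=\E[\int z_j^2d\nu_1\mid s]$. Hence $m_1\ge m_2\ge\dots$, and $m_j\le4\rho^2/j$. By Proposition \ref{cond}(a) and Lemma \ref{macro}, $m_j\to\delta_{j1}$ in probability for each fixed $j$.

By Lemma \ref{gaps}, the convex set
\[
\mathcal C:=\{s_1>\dots>s_p>\sqrt n/2,\ \ s_1-s_j<Mp^{-1/6}j^{2/3}\text{ for all }j\}
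\]
has probability close to one for large $M$. On it, $|\partial\Xi/\partial s_j|\le C\sqrt p\,|m_j-\delta_{j1}|$. The density $e^{-\mathcal V}$ of $s$ is proportional to $\prod_js_j^{n-p}e^{-s_j^2/2}\prod_{i<j}(s_i^2-s_j^2)$. Thus
\[
\omega\cdot\nabla^2\mathcal V\,\omega\ge|\omega|^2+\sum_{i<j}\frac{(\omega_i-\omega_j)^2}{(s_i-s_j)^2}.
\]
Suppose that $s\in\mathcal C$ and that the left side is at most $1$. Let $\bar\omega_m$ be the mean of $\omega_1,\dots,\omega_m$. Then
\[
\sum_{j\le m}(\omega_j-\bar\omega_m)^2=\frac1m\sum_{i<j\le m}(\omega_i-\omega_j)^2\le M^2(m/p)^{1/3}.
\]
This gives $|\bar\omega_m-\bar\omega_{m'}|\le Cp^{-1/6}m^{-1/3}$ for $m\le m'\le2m$. Also $|\bar\omega_p|\le p^{-1/2}$. Summing over dyadic scales yields $|\bar\omega_m|\le Cp^{-1/6}m^{-1/3}$, and hence $\sum_{j\le m}|\omega_j|\le Cp^{-1/6}m^{2/3}$ for all $m$. For every fixed $L$ we conclude that
\[
|\omega\cdot\nabla\Xi|\le Cp^{1/3}\Bigl(L^{2/3}\max_{j\le L}|m_j-\delta_{j1}|+L^{-1/3}\Bigr),\qquad C=C(M).
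\]
Theorem \ref{conc}(c) now gives $\Var(\Xi\mid\mathcal C)=o(p^{2/3})$ for every large $M$. This proves the theorem.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{gaps}]
We follow the quadratic form method of \cite{RRV}. By the bidiagonal model \cite{DE}, the $s_j^2$ are distributed as the eigenvalues of the form $\sum_{j\le p}(a_jz_j+b_jz_{j+1})^2$. Here $a_j\sim\chi_{n-j+1}$ and $b_j\sim\chi_{p-j}$ are independent, and $b_p=0$. Use the identity
\[
(az+bz')^2=(a+b)(az^2+bz'^2)-ab(z-z')^2 .
\]
It shows that the numbers $2+\sqrt\alpha-\gamma_j$ are the eigenvalues of
\[
\mathcal E(z)=\sum_{j<p}c_j(z_j-z_{j+1})^2+\sum_jV_jz_j^2 ,
\]
where $b_0=c_0=0$ and
\[
c_j=\frac{a_jb_j}{\sqrt{np}},\qquad V_j=2-c_j-c_{j-1}+\frac{n+p-a_j^2-b_{j-1}^2}{\sqrt{np}}.
\]
We compare $\mathcal E$ with $\mathcal E_0(z):=\sum_{j<p}(z_j-z_{j+1})^2+\sum_j(j/p)z_j^2$.

From $\sqrt{m-1}\le\E\chi_m\le\sqrt m$ we get $\E V_j\ge j/(2p)$ for all $j$, and $\E V_j\le Cj/p$ for $j\ge2$. The sequence $N_j:=V_j-\E V_j$ is a sum of four sequences, each with independent centred terms whose fourth moments are at most $Cp^{-2}$. In particular, w.h.p.\ $c_j\le2$ for all $j$ and $c_j\ge\frac12$ for $j\le p/2$.

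Divide $\{1,\dots,p\}$ into consecutive blocks $J_1,J_2,\dots$ with lengths between $p^{1/3}$ and $3p^{1/3}$. By Doob's inequality for fourth moments, with probability at least $1-CM_0^{-4}$ all partial sums of the $N_j$ within $J_i$ are at most $M_0(i/p)^{1/3}$ in modulus, for every $i$. Let $\nabla z$ be the sequence of differences, and let $|\cdot|_i$ be the Euclidean norm within $J_i$. Summation by parts gives, for any $\eps>0$,
\[
\Bigl|\sum_{j\in J_i}N_jz_j^2\Bigr|\le CM_0(i/p)^{1/3}\bigl(p^{-1/3}|z|_i^2+|z|_i|\nabla z|_i\bigr)\le\eps|\nabla z|_i^2+C(M_0,\eps)(i/p)^{2/3}|z|_i^2 .
\]
Since $j/p\ge(i-1)p^{-2/3}$ on $J_i$, it follows that $|\sum_jN_jz_j^2|\le\eps\mathcal E_0(z)+C(M_0,\eps)p^{-2/3}|z|^2$. The terms $(z_j-z_{j+1})^2$ with $j>p/2$ sum to at most $8\sum(j/p)z_j^2$. Taking $\eps$ small, we obtain
\[
\mathcal E(z)\ge c\,\mathcal E_0(z)-Cp^{-2/3}|z|^2\ \text{ for all }z,\qquad
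\mathcal E(z)\le C\mathcal E_0(z)+Cp^{-2/3}|z|^2\ \text{ if }z_1=0 .
\]

Let $2\le j\le p$ and $\ell=\lceil(p/j)^{1/3}\rceil$. If $z$ has mean zero on each of the first $j-1$ intervals of length $\ell$, then
\[
\mathcal E_0(z)\ge c\min\bigl(\ell^{-2},(j-1)\ell/p\bigr)|z|^2\ge c(j/p)^{2/3}|z|^2 .
\]
Conversely, for $j\le cp$ take $j$ tent functions of width $2\ell$, with disjoint supports in $[2,Cj\ell]$. On their span $\mathcal E_0(z)\le C(j/p)^{2/3}|z|^2$. The min--max principle, together with Theorem \ref{rmt}(a) for $j>cp$, yields
\[
cj^{2/3}-C\le p^{2/3}(2+\sqrt\alpha-\gamma_j)\le Cj^{2/3}.
\]
By Theorem \ref{rmt}(c), $p^{2/3}(2+\sqrt\alpha-\gamma_1)$ is tight. This gives the upper bound in \eqref{gap} for all $j$, and the lower bound for $j$ above a constant. For the remaining $j$ the lower bound follows from the distinctness in Theorem \ref{rmt}(c).
\end{proof}

\end{document}
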